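# The escape rate sets a critical noise at which the shift of the density peak collapses in a rectified model of neuronal bursting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise can displace the most probable state of a dynamical system from its attractor. Zonca and Holcman found such a shift along the $x$-axis, growing with $\sigma$ at small noise, in the bursting model $\dot h=-\alpha h+x^2+\sigma\dot W$, $\dot x=\max(h,0)-\gamma x$, where $0<\gamma<\alpha$. We ask whether the shift persists at every noise amplitude. We study the quasi-stationary density of the trajectories that have not yet left the basin of attraction, or a larger box. The escape rate $\lambda(\sigma)$ increases strictly from $0$ to $\alpha$, and it fixes the shape of the density near the attractor. With $\nu=(\alpha-\lambda)/\gamma$, the density behaves like $x^{\nu-1}$ for $h<0$ and like $x^{\nu-2/3}$ for $h=0$. There is therefore a unique critical amplitude $\sigma_c$, given by $\lambda(\sigma_c)=\alpha-\gamma$. Below it, the density vanishes at the attractor and peaks at some $x>0$. Above it, the density blows up on the half-line $x=0$, $h<0$. As $\sigma\uparrow\sigma_c$, the highest peak within a fixed strip along this half-line approaches it like $(\sigma_c-\sigma)^3$. No small-noise approximation is used.

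**Keywords.** Noise-induced transition, Quasi-stationary distribution, Escape from an attractor, Threshold-linear dynamics, Degenerate Fokker–Planck equation.

**AMS classification.** 60J60, 35Q84, 37H20, 92B25.

## 1 Introduction

The maxima of a stationary density need not coincide with the deterministic attractors, and their number and position can change with the noise [1]. One mechanism is the competition between contraction and random interruptions. When a variable relaxes at rate $\gamma$ and is kicked at rate $k$, its density near the rest point behaves like $x^{k/\gamma-1}$. This is classical for self-decomposable laws [2]. Related singularities occur for randomly switched flows in one dimension [3], in higher dimensions [4, 5] and under heavy-tailed forcing [6]. In these works the interruptions are prescribed and no trajectory is lost.

In mean-field models of neuronal networks, synaptic variables are driven by a firing rate that vanishes below a threshold [7]. Zonca and Holcman [8, 9] introduced a planar system of this type, in which an interburst interval is the time needed to escape from an attractor located on the threshold. Using simulations and a WKB approximation, they found that the density before escape peaks away from the attractor, at a distance that grows with the noise [8]. Shifts caused by a threshold have also been reported in trained recurrent networks [10].

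In [8], the shift and the escape are studied separately. We ask here whether escape can undo the shift. A simple count suggests that it can. A subthreshold period of length $t$ has probability of order $e^{-\alpha t}$ and reduces $x$ to order $e^{-\gamma t}$. No escape occurs during such a period, so conditioning on survival multiplies its weight by $e^{\lambda t}$, where $\lambda$ is the escape rate. The mass below level $x$ should then be of order $x^{(\alpha-\lambda)/\gamma}$, with an exponent that depends on the noise although the noise is additive. Locating the peak requires pointwise estimates, and these do not follow from the quasi-stationary theory of hypoelliptic diffusions [11], because Hörmander's condition fails for the evolution below the threshold. To our knowledge, the transition obtained here has not been described before.

Section 2 presents the model and the results. Section 3 constructs the conditioned law and studies the escape rate. There we combine convexity of the flow, as in [12], with the log-concavity argument of Brascamp and Lieb [13]. Section 4 computes the density near the attractor. Its barriers are built from Kummer functions, following an idea used for kinetic equations near a boundary [14]. Section 5 locates the peak near the transition.

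## 2 Modeling the interburst state by a conditioned diffusion

### 2.1 Rectified two-dimensional model

We write $h^\pm=\max(\pm h,0)$. The process $Z=(h,x)$ of [8] solves

$$dh=(-\alpha h+x^2)\,dt+\sigma\,dW,\qquad dx=(h^+-\gamma x)\,dt,\qquad 0<\gamma<\alpha, \tag{1}$$

with $x\ge0$. Without noise it has an attractor $A=(0,0)$ and a saddle $S=(\alpha\gamma^2,\alpha\gamma)$. The unstable eigenvalue $\omega>0$ of $S$ satisfies $(\alpha+\omega)(\gamma+\omega)=2\alpha\gamma$.

To treat exit and escape together, we call a domain *admissible* if it has the form

$$\Omega=\{0\le x\le\ell,\ h<g(x)\},$$

where $\ell\ge\alpha\gamma$ and $g$ is concave, nonincreasing and Lipschitz, with $g(\ell)=\gamma\ell$. We extend $g$ by constants outside $[0,\ell]$. A trajectory can leave $\Omega$ only through the curve $h=g(x)$, and we denote the exit time by $\tau$. The box $g\equiv\gamma\ell$ with $\ell$ large describes escape far from $S$. We now check that exit through the separatrix is also covered.

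### 2.2 Phase-space analysis and convexity

Replace $\sigma W$ by a continuous forcing $w$ with $w(0)=0$, and set $y=h-w$. Then

$$\dot y=-\alpha(y+w)+x^2,\qquad \dot x=(y+w)^+-\gamma x .$$

This system is cooperative for $x\geq0$, and its right-hand side is convex in $(y,x,w)$. A convex combination of solutions is thus a supersolution. By Kamke's comparison theorem, *both components of $Z_t$ are nondecreasing in $Z_0$ and jointly convex in $(Z_0,w)$.*

Let $D$ be the deterministic basin of $A$ in $\{x\ge0\}$. Unforced solutions are bounded below by $(h_0e^{-\alpha t},0)$. Hence $D$ is convex and contains every point lying below one of its points.

At $\theta S$, with $0\le\theta<1$, both components of the field are nonpositive. The solution then decreases to $A$, so $\theta S\in D$. Next, the function $\chi=h-\alpha\gamma^2+(\alpha+\omega)(x-\alpha\gamma)$ satisfies $\dot\chi\ge\omega\chi$ and $\chi(A)<0$, so $D\subset\{\chi<0\}$.

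With $\ell=\alpha\gamma$, the separatrix over $0\le x<\ell$ is therefore the graph of a concave nonincreasing function such that

$$\gamma\ell\le g(x)\le\gamma\ell+(\alpha+\omega)(\ell-x). \tag{2}$$

Concavity and (2) make $g$ Lipschitz. Before exit we have $\dot x\le C(\ell-x)$, so a trajectory started at $A$ does not reach $x=\ell$. Exit from the basin is thus exit from an admissible domain.

### 2.3 Two critical noise amplitudes

In [8], the trajectories that remain in the basin are described by a Fokker–Planck equation with a point source at $A$. A source creates its own singularity at $A$, so we work instead with the law conditioned on survival. **In all three theorems, $0<\gamma<\alpha$ and $\Omega$ is a fixed admissible domain.**

**Theorem 1.** *For every $\sigma>0$ and $z\in\Omega$, the law $P_z(Z_t\in\cdot\mid\tau>t)$ converges in total variation to a probability $\mu$ independent of $z$, and $P_\mu(Z_t\in\cdot\,,\tau>t)=e^{-\lambda t}\mu$. The rate $\lambda$ is a convex function of $1/\sigma$. As a function of $\sigma\in(0,\infty)$, it increases continuously from $0$ to $\alpha$, with finite positive one-sided derivatives.*

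We can therefore define an exponent $\nu>0$ and two amplitudes $\sigma_c<\sigma_A$ by

$$\nu=\frac{\alpha-\lambda(\sigma)}{\gamma},\qquad \lambda(\sigma_c)=\alpha-\gamma,\qquad\lambda(\sigma_A)=\alpha-\frac{2\gamma}3 .$$

**Theorem 2.** *The law $\mu$ has a density $p$, continuous for $x>0$ and bounded on $\{x\ge\delta\}$ for every $\delta>0$. There is $a=a(\sigma)>0$ such that, as $x\downarrow0$,*

$$p(h,x)=x^{\nu-1}\big(a\,h^-e^{-\alpha h^2/\sigma^2}+o(1)\big)\quad\text{uniformly in }h, \tag{3}$$

$$p(0,x)\sim a\,b\,x^{\nu-2/3},\qquad b=\Big(\frac{\sigma^2}{6}\Big)^{1/3}\frac{\Gamma(1/3)\,\Gamma(\nu)}{\Gamma(2/3)\,\Gamma(\nu+1/3)} . \tag{4}$$

*Moreover:*

1. *For $\sigma<\sigma_c$, the density extends continuously by zero to $x=0$, and in particular to $A$. It attains its maximum, and every maximizer has $x>0$.*
2. *For $\sigma>\sigma_c$, we have $p(h,x)\to\infty$ as $x\downarrow0$ for every $h<0$.*
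3. *The profile $p(0,\cdot)$, along which the shift is computed in [8], vanishes at $A$ and peaks at some $x>0$ when $\sigma<\sigma_A$. It blows up at $A$ when $\sigma>\sigma_A$.*

**Theorem 3.** *There is $\delta_0>0$ with the following property. For $\sigma<\sigma_c$, let $(h_M,x_M)$ be any maximizer of $p$ in the strip $0<x\le\delta_0$. As $\sigma\uparrow\sigma_c$,*

$$h_M\to-\frac{\sigma_c}{\sqrt{2\alpha}},\qquad x_M\sim6\sigma_c\left(\frac{\sqrt\pi\,\Gamma(2/3)\,\lambda'(\sigma_c^-)}{\gamma\sqrt\alpha\;I}\right)^{3}(\sigma_c-\sigma)^3, \tag{5}$$

*where, with $m=\gamma/(6\alpha)$,*

$$I=\frac1m-\int_0^1\Big[(1-q)^{-3/2}e^{-q/(2(1-q))}-1\Big]\frac{dq}{q^{1+m}}>0 .$$

In the proofs, $\sigma$ ranges over an arbitrary compact interval $J\subset(0,\infty)$. The positive constants $c,C$ and the error terms as $x\downarrow0$ are uniform on $J$. When a global flow is needed, we replace $x^2$ by $\min(x^2,(\ell+1)^2)$, which changes nothing before $\tau$.

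## 3 The escape rate increases from $0$ to $\alpha$ with the noise

### 3.1 Comparison with an Ornstein–Uhlenbeck process

Let $dY=-\alpha Y\,dt+\sigma\,dW$ with $Y_0=h_0$. Then

$$0\le h_t-Y_t\le\alpha^{-1}\sup_{s\le t}x_s^2 . \tag{6}$$

The Gaussian law of $Y_t$ and the reflection principle give

$$E\,Y_t^-\le e^{-\alpha t}h_0^-+C,\qquad E\big[1+Y_t^-;\ Y\le0\text{ on }[0,t]\big]\le Ce^{-\alpha t}h_0^-, \tag{7}$$

the second bound being for $t\ge1$.

Let $\Lambda(y_0)$ be the first Dirichlet eigenvalue of $-\frac12\partial_y^2+\alpha y\partial_y$ on $(-\infty,y_0)$. It is continuous and strictly decreasing, with $\Lambda(0)=\alpha$ and $\Lambda(\infty)=0$. For $h_0<\sigma y_0$, the probability that $Y<\sigma y_0$ on $[0,t]$ is of exact order $e^{-\Lambda(y_0)t}$, locally uniformly in $h_0$. This remains true if $Y_t$ must also lie in a fixed interval below $\sigma y_0$.

We also need an accessibility property. Set $d=\alpha\gamma^2/4$ and $B=\{h<2d,\ 0<x<\alpha\gamma/2\}\subset\Omega$. If $K'\subset\Omega$ is compact and $O\subset B$ is open and nonempty, then for each sufficiently large $t$,

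$$\inf_{z\in K',\,\sigma\in J}P_z(Z_t\in O,\ t<\tau)>0 . \tag{8}$$

Indeed, the forcing can impose any piecewise smooth path of $h$. To approach $(h_1,x_1)\in O$, lower $h$ quickly to a negative value and wait until $x<x_1$, or longer. Then hold $h$ at a value in $(\gamma x_1,2d)$ until $x=x_1$, and move it quickly to $h_1$. Adjusting the wait gives every large total duration. The successful forcings form a nonempty open set, so the probability is positive. It is lower semicontinuous in $(z,\sigma)$, which gives (8).

### 3.2 Convergence of the conditioned law

We use the criterion of Champagnat and Villemonais [15, Theorem 3.5], in the following form. Let $K\subset\Omega$ be compact, with hitting time $\tau_K$, and let $V\ge1$. Suppose that for some $\alpha''<\alpha'$ and $T,t_1>0$:

- (a) the measures $P_z(Z_{t_1}\in\cdot\,,t_1<\tau)$, $z\in K$, dominate a common nonzero measure on $K$;
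- (b) $E_z[V(Z_T);T<\tau\wedge\tau_K]\le e^{-\alpha'T}V(z)$ on $\Omega$, and $E_z[V(Z_t);t<\tau]$ is bounded on $K\times[0,T]$;
- (c) $e^{\alpha''t}P_z(Z_t\in K,\ t<\tau)\to\infty$ for $z\in K$;
- (d) $\sup_KP_z(\tau>t)\le C\inf_KP_z(\tau>t)$ for all $t$.

Then there is a quasi-stationary law $\mu$ with $\mu(V)<\infty$. The conditioned law converges to $\mu$ in total variation from every initial law that integrates $V$ and charges $K$.

We take $V=1+h^-$, $\max_J\Lambda(d/\sigma)<\alpha''<\alpha'<\alpha$, and, for $n$ large,

$$K=K_n=\{z\in\Omega:\ x\ge1/n,\ -n\le h\le g(x)-1/n\}.$$

**Condition (a).** Hörmander's condition [16] holds in $B\cap\{h>0\}$, so the process killed outside this set has a continuous transition density. At some time this density is bounded below on a product $O_0\times O_1$ of small balls. We take $n$ with $O_1\subset K_n$ and apply (8) to $O_0$.

**Condition (b).** The boundedness follows from (6) and (7). Fix $T\geq1$ such that $\max(C,1)e^{-\alpha T}<e^{-\alpha'T}$, with $C$ from (7). Suppose that the inequality fails for every $K_n$, at some $(z_n,\sigma_n)\in\Omega\times J$.

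The first bound in (7) shows that $z_n$ is bounded. Along a subsequence, $(z_n,\sigma_n)$ converges to some $(z,\sigma)$, and the paths driven by the same $W$ converge uniformly on $[0,T]$.

If $T<\tau\wedge\tau_{K_n}$ occurs for infinitely many $n$, the limit path stays in $\overline\Omega$ and avoids $\{x>0,\ h<g(x)\}$. If it had $h_s>0$ at some $s<T$, we would have $x>0$ and hence $h=g(x)$ on $(s,T]$. This would make $W$ Lipschitz on an interval, which has probability zero. Thus the limit path has $h\le0$ on $[0,T]$. By the reverse Fatou lemma, (6) and (7), the upper limit of the expectations is at most $Ce^{-\alpha T}V(z)$, a contradiction.

**Condition (c).** By (6), a trajectory started in $B$ stays there as long as $Y<d$. Using (8), we first bring the process into $B\cap\{-2<h<-1\}$. We then require $Y$ to stay below $d$ and to end above $-1$. This leaves $Z$ in a fixed compact subset of $\Omega$, from which (8) brings it into $K$. For large $t$,

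$$P_z(Z_t\in K,\ t<\tau)\ge ce^{-\Lambda(d/\sigma)t}. \tag{9}$$

**Condition (d).** Every point of $B\cap\{h<-n,\ x<1/n\}$ lies below all of $K$. By (8) and monotonicity, there is $t_0$ such that $P_z(\tau>t)\ge P_z(\tau>t+t_0)\ge cP_{z'}(\tau>t)$ for all $z,z'\in K$.

The criterion applies, and (8) extends the convergence to every starting point. Iterating (b), we also obtain

$$P_z(t<\tau\wedge\tau_K)\le Ce^{-\alpha't}V(z). \tag{10}$$

### 3.3 Convexity in the inverse noise amplitude

The convergence gives $P_z(\tau>t+1)/P_z(\tau>t)\to e^{-\lambda}$, so $\lambda=-\lim t^{-1}\log P_z(\tau>t)$. Survival forces $Y<g(0)$. Together with (9), this yields

$$\Lambda(g(0)/\sigma)\le\lambda(\sigma)\le\Lambda(d/\sigma). \tag{11}$$

Hence $0<\lambda<\alpha$, with limits $0$ as $\sigma\to0$ and $\alpha$ as $\sigma\to\infty$. On $J$ we have $\lambda<\alpha'$.

Let $\mathcal C_t$ be the set of forcings for which the solution from $A$ stays in $\Omega$ up to time $t$. It is convex by Section 2.2, and $P_A(\tau>t)$ is the Wiener measure of $\sigma^{-1}\mathcal C_t$. Since Gaussian measures are log-concave, $-\log P_A(\tau>t)$ is convex in $1/\sigma$, and so is $\lambda$. A positive convex function on $(0,\infty)$ that tends to zero at infinity is continuous and has finite negative one-sided derivatives. This proves Theorem 1. ∎

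## 4 Computing the density near the attractor

### 4.1 Fokker–Planck equation and time reversal

By Dynkin's formula, $\mu$ is a distributional solution, in the open set $\{h<g(x)\}\subset\mathbb R^2$, of

$$\frac{\sigma^2}2p_{hh}+(\alpha h-x^2)p_h+(\gamma x-h^+)p_x+\kappa p=0,\qquad\kappa=\alpha+\gamma+\lambda. \tag{12}$$

For $h>0$, this equation is hypoelliptic, so $p$ is smooth. In the velocity variable $h-\gamma x$, the function $e^{-\kappa t}p$ solves a kinetic Fokker–Planck equation with locally bounded drift. The Harnack inequality [17, Theorem 4] bounds its supremum on a small cylinder by a constant times its infimum on a later one.

For $x>0$ and $h<\gamma x$, the measure $(\gamma x-h^+)\mu$ solves a nondegenerate parabolic Fokker–Planck equation, with time $-x$ and locally Lipschitz coefficients. Nonnegative solutions of such equations have continuous densities and satisfy the parabolic Harnack inequality [18, Chapters 6 and 8].

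The Harnack constants depend only on local bounds for the coefficients, and $\mu$ has mass one. Therefore $p$ is continuous away from the half-line $\{x=0,\ h\le0\}$, and locally bounded there uniformly on $J$. The line $x=0$ carries no mass: $x_t=0$ forces $h\le0$ on $[0,t]$, so (7) gives $\mu(x=0)\le Ce^{(\lambda-\alpha)t}\mu(V)\to0$.

Set $G=\{x>0,\ h<g(x)\}$, and note that $p=0$ for $x\ge\ell$. With $\varphi(h)=e^{-\alpha h^2/\sigma^2}$ and $u=p/\varphi$, equation (12) becomes $\mathcal Mu=0$, where

$$\mathcal Mu=\frac{\sigma^2}2u_{hh}-(\alpha h+x^2)u_h+(\gamma x-h^+)u_x+\Big(\lambda+\gamma+\frac{2\alpha hx^2}{\sigma^2}\Big)u .$$

We need a comparison principle that assumes nothing about $p$ at $x=0$. Let $\hat Z$ solve (1) with the opposite drift, and let $\hat\tau$ be its exit time from $G$. For a fixed forcing, the flow of (1) multiplies areas by $e^{-(\alpha+\gamma)t}$, as one sees by smoothing the drift. Changing variables and reversing the Brownian increments gives, for nonnegative functions $f$ and path functionals $\Psi$,

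$$\int f(z)\,E_z\Psi\big((Z_s)_{s\le t}\big)\,dz=e^{(\alpha+\gamma)t}\int E_z\Big[f(\hat Z_t)\,\Psi\big((\hat Z_{t-s})_{s\le t}\big)\Big]dz . \tag{13}$$

Quasi-stationarity then reads $p(z)=E_zM_t$ almost everywhere, where $M_t=e^{\kappa t}p(\hat Z_t)1_{t<\hat\tau}$. The flow preserves null sets, so for almost every $z$, $M$ is a martingale along rational times. Being right-continuous, it is a martingale.

Let $R\subset\Omega\cap G$ be open and satisfy

$$P_z(Z\in R\text{ on }[0,t])\le Ce^{-\alpha't}V(z). \tag{14}$$

By (10), this holds whenever $R\cap K=\emptyset$. Let $T_R$ be the exit time of $\hat Z$ from $R$. By (13),

$$\int_RE_z[M_t;\,t<T_R]\,dz=e^{\lambda t}P_\mu(Z\in R\text{ on }[0,t])\to0 .$$

Optional stopping therefore gives

$$p(z)=E_z\big[e^{\kappa T_R}p(\hat Z_{T_R});\ T_R<\hat\tau\big]\quad\text{for almost every }z\in R. \tag{15}$$

Let $v$ be continuous on $\overline R\cap G$, of class $C^1$ in $R$, and $C^2$ in $h$ up to each side of $h=0$. We obtain two comparison rules.

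- **(C1)** If $v\ge0$, $\mathcal Mv\le0$ in $R$, and $v\ge u$ on the part of $\partial R\cap G$ through which $\hat Z$ can leave, then $u\le v$ in $R$.
- **(C2)** If $\mathcal Mv\ge0$ in $R$, $v\le u$ on $\partial R\cap G$, and $R'=R\cap\{v>0\}$ has compact closure in $G$, then $v\le u$ in $R$.

For (C1), Itô's formula shows that $e^{\kappa t}(\varphi v)(\hat Z_t)$ is a nonnegative local supermartingale before $T_R$. Fatou's lemma and (15) give the inequality almost everywhere, and hence everywhere by continuity.

For (C2), the same process stopped at $T_{R'}$ is a submartingale. Comparing it with $M$ gives $\varphi v\le p+Ce^{\kappa t}P_z(T_{R'}>t)$ almost everywhere in $R'$. By (13) and (14), the last term tends to zero in $L^1(R')$.

We first apply these tools away from $x=0$. Consider the layer $R=\{0<x<\ell,\ g(x)-\eta<h<g(x)\}$, which misses $K$ for small $\eta$. There $\hat h-g(\hat x)$ is a Brownian motion with bounded drift, so $E_ze^{2\kappa T_R}\le2$ for small $\eta$. The density is bounded on the inner curve $h=g(x)-\eta$. The probability of reaching that curve tends to zero as $z$ approaches $h=g(x)$. By (15) and the Cauchy–Schwarz inequality, $p$ is bounded in the layer and vanishes continuously on the absorbing curve.

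Next take $R=\{h<0,\ \delta<x<\ell\}$. The process $Z$ leaves it in bounded time, so (14) holds, and $\hat Z$ cannot leave through $x=\delta$. Rule (C1) applies with $v=Cx^{-1-\lambda/\gamma}$. Altogether,

$$u\text{ is bounded on }G\cap\{x\ge\delta\}\text{ for every }\delta>0. \tag{16}$$

### 4.2 Barriers matched across the threshold

Near $A$ and for $h>0$, the dominant part of $\mathcal M$ is $\frac{\sigma^2}2\partial_h^2-h\partial_x$. Its similarity variable is $\xi=hx^{-1/3}$. For $s>-2/3$ and $\xi\ge0$, set

$$F_s(\xi)=\frac{\Gamma(s+1)}{\Gamma(s+\frac23)\Gamma(\frac13)}\int_0^\infty e^{-\zeta(1+t)}\,t^{s-1/3}(1+t)^{-s-1}dt,\qquad\zeta=\frac{2\xi^3}{9\sigma^2}.$$

This is a multiple of $e^{-\zeta}U(s+\frac23,\frac23,\zeta)$, where $U$ is Tricomi's function. Kummer's equation becomes

$$\frac{\sigma^2}2F_s''+\frac{\xi^2}3F_s'-s\xi F_s=0 . \tag{17}$$

From the integral, we read off $F_s(0)=1$, the bounds $ce^{-\zeta}(1+\zeta)^{-s-2/3}\le F_s\le e^{-\zeta}$, and

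$$F_s'(0)=-\frac1{b_s},\qquad b_s=\Big(\frac{\sigma^2}6\Big)^{1/3}\frac{\Gamma(\frac13)\Gamma(s+\frac23)}{\Gamma(\frac23)\Gamma(s+1)} .$$

The ratio $-F_s'/F_s$ is continuous, positive and at least $2\xi^2/(3\sigma^2)$. It is thus bounded below by a positive constant.

Take $\beta>-1$, $s=\beta+\frac13$, and $\theta\ne1$ so close to $1$ that $s/\theta>-\frac23$. Set $\Phi=\theta^{-1}b_{s/\theta}F_{s/\theta}^{\,\theta}$, so that $\Phi'(0)=-1$. For a function $f$ with $f(0)=0$, $f'(0)=1$ and $f'$ bounded on the range considered, define

$$v(h,x)=\begin{cases}x^\beta f(-h)+x^s\Phi(0),&h\le0,\\ x^s\,\Phi(hx^{-1/3}),&h\ge0.\end{cases} \tag{18}$$

This function is $C^1$ across $h=0$. For $0<h<g(0)$, equation (17) gives, with $\rho=-F'_{s/\theta}/F_{s/\theta}$,

$$\frac{\mathcal Mv}{v}=\frac{\sigma^2}2\theta(\theta-1)\rho^2x^{-2/3}+O\big((1+\rho)x^{-1/3}\big).$$

Since $\rho\ge c$, this has the sign of $\theta-1$ for small $x$. For $h=-y<0$, and with $\epsilon_\beta=\gamma(\nu-1-\beta)$,

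$$\mathcal Mv=x^\beta\big[\mathcal Nf+O(x^{1/3})\big]-\frac{2\alpha yx^2}{\sigma^2}v,\qquad\mathcal Nf=\frac{\sigma^2}2f''-\alpha yf'+(\alpha-\epsilon_\beta)f . \tag{19}$$

For a first bound, choose $\beta=\nu-1-\min(\frac1{12},\frac\nu2)$, $\theta<1$, and

$$f(y)=\frac{y+j(1-e^{-y})}{1+j},\qquad j=\frac{\epsilon_\beta}{2\alpha}>0 .$$

Then $(1+j)\mathcal Nf\le-\frac12\epsilon_\beta y-\frac12j\sigma^2e^{-y}\le-c$. Thus $\mathcal Mv\le0$ in $R=G\cap\{x<\delta\}$ for small $\delta$, and this set misses $K$. On $x=\delta$, $v$ is bounded below by a positive constant and $u$ is bounded by (16). Rule (C1) gives

$$p(h,x)\le C\varphi(h)\,x^{\nu-1-\min(1/12,\,\nu/2)}\,(h^-+x^{1/3})\quad\text{in }G. \tag{20}$$

### 4.3 Solution in the half-plane $h<0$

Below the threshold, $x$ plays the role of time. Put $x(t)=\ell e^{-\gamma t}$ and $r(t,h)=x(t)^{1-\nu}p(h,x(t))$. Since $\gamma\nu=\alpha-\lambda$, equation (12) becomes

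$$r_t=\frac{\sigma^2}2r_{hh}+\partial_h\big((\alpha h-x(t)^2)r\big)+\alpha r,\qquad r(0,\cdot)=0 .$$

By (20), $r\le Cx(t)^{-1/12}(1+|h|)\varphi(h)$ and $r(t,0)\le Cx(t)^{1/4}$.

Let $n_t$ be the centered Gaussian density of variance $\sigma^2(1-e^{-2\alpha t})/(2\alpha)$. Without the term $x(t)^2$, the Dirichlet kernel of this equation is $e^{\alpha t}[n_t(h-ye^{-\alpha t})-n_t(h+ye^{-\alpha t})]$. Its $y$-derivative is $-k_t(y,h)$, where

$$k_t(y,h)=n_t'(h-ye^{-\alpha t})+n_t'(h+ye^{-\alpha t}).$$

The kernel vanishes at $y=0$, so Green's formula requires only the continuity of $r$ there. It gives

$$r(t,h)=\sigma^2\int_0^tr(t',0)\,n'_{t-t'}(h)\,dt'-\int_0^tx(t')^2\int_{-\infty}^0r(t',y)\,k_{t-t'}(y,h)\,dy\,dt' .$$

Since $n_\infty'$ is a positive multiple of $|h|\varphi$ for $h<0$, we can define $a$ by

$$a|h|\varphi(h)=n_\infty'(h)\int_0^\infty\Big(\sigma^2r(t,0)-2x(t)^2\int_{-\infty}^0r(t,y)\,dy\Big)dt .$$

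The integral converges, and $|a|\le C$. In both $L^\infty(dh)$ and $L^1(dh)$,

$$\Big\|\int_{-\infty}^0 r(t',y)\big(k_t(y,\cdot)-2n'_\infty\big)dy\Big\|\le Cx(t')^{-1/12}(1+t^{-1/2})e^{-2\alpha t}.$$

For $t\le1$ this follows from $\|n_t'\|_1\le Ct^{-1/2}$. For $t\ge1$ it follows from Taylor's formula, in which the terms linear in $y$ cancel. Since $\gamma<2\alpha$, we obtain in both norms

$$r(t,h)-a|h|\varphi=\sigma^2\int_0^tr(t',0)(n'_{t-t'}-n'_\infty)(h)\,dt'-\sigma^2n'_\infty(h)\int_t^\infty r(t',0)\,dt'+O(x(t)). \tag{21}$$

We have $\|n_t'-n'_\infty\|_1\le C(1+t^{-1/2})e^{-2\alpha t}$. For each $\eta>0$, we also have $|n_t'-n_\infty'|\le C_\eta e^{-2\alpha t}$ on $h\le-\eta$. Inserting $r(t,0)=O(x(t)^{1/4})$ into (21) gives

$$x^{1-\nu}p(h,x)=a|h|\varphi(h)+O(x^{1/4}), \tag{22}$$

in $L^1(-\infty,0)$ and uniformly on $h\le-\eta$. In particular, $a\ge0$.

### 4.4 Positivity of the amplitude

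Integrating (22) gives $\mu(h<0,\ x\le x_0)\le Cx_0^\nu(a+x_0^{1/4})$. We compare this with the mass produced by long subthreshold periods.

Fix a small $x_1>0$ such that $x_1^2<\alpha$ and $\Lambda(-x_1^2/(\alpha\sigma))\le\alpha+\gamma/8$ on $J$. Let $O=\{-2<h<-1,\ 0<x<x_1\}\subset B$. By (20), a fixed compact subset of $\Omega$ has mass at least $1/2$ for all $\sigma\in J$. Quasi-stationarity and (8) then give $\mu(O)\ge c$.

Starting from $O$, the event $Y<-x_1^2/\alpha$ on $[0,t]$ keeps $h$ negative, by (6). Therefore

$$\mu(h<0,\ x\le x_1e^{-\gamma t})\ge c\,e^{\lambda t}e^{-(\alpha+\gamma/8)t}=c\,e^{-\gamma(\nu+1/8)t}.$$

It follows that $a\ge cx_0^{1/8}-x_0^{1/4}$ for all small $x_0$. Fixing $x_0$ small enough shows that $a$ is bounded below by a positive constant on $J$.

### 4.5 Solution near the threshold and for $h\ge0$

Take $\eta$ small and $R=G\cap\{h>-\eta,\ x<\delta\}$. We use two families of barriers of the form (18):

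- $v_\beta^+$, with $f=y-y^2$ and $\theta=1-\eta$;
- $v_\beta^-$, with $f=y+y^2$ and $\theta=1+\eta$.

In (19) we have $\mathcal Nf=\mp\sigma^2+O(\eta)$. Hence $\mathcal Mv_\beta^+\le0\le\mathcal Mv_\beta^-$ in $R$ once $\delta$ is small. This holds simultaneously for the three exponents

$$\beta_0=\nu-1,\qquad\beta_1=\nu-\tfrac34,\qquad\beta_2=\tfrac\nu2-1 .$$

On $h=-\eta$, formula (22) gives $u=a\eta x^{\beta_0}+O(x^{\beta_1})$. On $x=\delta$, $u$ is bounded and $v^+_{\beta_1}$ is bounded below. For $C$ large, depending on $\eta$, we thus have on $\partial R\cap G$

$$\frac a{1+\eta}v^-_{\beta_0}-Cv^+_{\beta_1}\ \le\ u\ \le\ \frac a{1-\eta}v^+_{\beta_0}+Cv^+_{\beta_1}. \tag{23}$$

The upper bound extends to $R$ by (C1).

For the lower bound, subtract $\epsilon v^+_{\beta_2}$ from the left-hand side, with $\epsilon>0$. The bounds on $F_s$ give $v^-_{\beta_0}\le C'x^{\nu/2}v^+_{\beta_2}$ in $R$, so the resulting function is negative near $x=0$. They also give $v^-_{\beta_0}/v^+_{\beta_1}\le C'x^{-1/4}e^{-c/x}$ for $h\ge\gamma\ell/2$. The function is therefore negative there too, after enlarging $C$ independently of $\epsilon$. Rule (C2) applies, and letting $\epsilon\to0$ proves (23) in $R$.

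Now set $h=0$ in (23), divide by $x^{\nu-2/3}$, and let first $x$ and then $\eta$ tend to zero. We obtain (4), with $b=b_{\nu-2/3}$.

For one fixed $\eta$, (23) also gives $p\le Cx^{\nu-1}(h^-+x^{1/3})$ in $R$. Combined with (22), which holds for arbitrarily small $\eta$, this proves (3).

By Theorem 1, $\nu-1$ has the sign of $\sigma_c-\sigma$, and $\nu-\frac23$ has the sign of $\sigma_A-\sigma$. When $\nu>1$, formula (3) shows that $p\to0$ uniformly as $x\to0$. By Section 4.1, $p$ also vanishes on the absorbing curve, at $x=\ell$, and as $h\to-\infty$. It therefore attains its maximum at some $x>0$. Statements 2 and 3 follow from (3), (4) and $a>0$. This proves Theorem 2. ∎

## 5 Position of the peak near the critical noise

### 5.1 Second term of the expansion

At $\nu=1$, the leading term in (3) does not depend on $x$, so the next term determines the peak. By (4), $r(t,0)\sim ab\,x(t)^{1/3}$. Dominated convergence in (21) gives, uniformly on $h\le-\eta$,

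$$p(h,x)=a\,x^{\nu-1}\Big(|h|\varphi(h)+b\,\Delta(h)\,x^{1/3}+o(x^{1/3})\Big), \tag{24}$$

$$\Delta(h)=\sigma^2\int_0^\infty e^{\gamma t/3}(n_t'-n_\infty')(h)\,dt-\frac{3\sigma^2}\gamma n'_\infty(h).$$

The function $h^-\varphi$ has its unique maximum at $h_*=-\sigma/\sqrt{2\alpha}$. With $q=e^{-2\alpha t}$ and $w=q/(1-q)$,

$$\frac{n_t'(h_*)}{n'_\infty(h_*)}=(1+w)^{3/2}e^{-w/2}.$$

Changing variables from $t$ to $q$ gives $\Delta(h_*)=-\varphi(h_*)I/\sqrt{2\pi}$.

The ratio above is at most $1+w$ and at most $3^{3/2}/e<2$. It thus exceeds $1$ by at most $\min(w,1)\le2q$. Since $m<1/6$,

$$I\ge\frac1m-\frac2{1-m}>0 .$$

The second term of (24) is therefore negative at the crest $h_*$.

### 5.2 Cubic law for the distance to $x=0$

Let $\sigma\uparrow\sigma_c$, so that $\epsilon=\nu-1\downarrow0$. Define

$$\tilde p=\frac p{a|h_*|\varphi(h_*)},\qquad\psi(h)=\frac{h^-\varphi(h)}{|h_*|\varphi(h_*)}\le1,\qquad Q(h,\sigma)=-\frac{b\,\Delta(h)}{|h|\varphi(h)} .$$

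The function $Q$ is continuous for $h<0$. At $\sigma=\sigma_c$ and $h=h_*$, its value is

$$Q_c=\frac{3(\sigma_c^2/6)^{1/3}}{\Gamma(2/3)}\cdot\frac{\sqrt\alpha\,I}{\sqrt\pi\,\sigma_c}>0 .$$

The expansions (3) and (24) are uniform in $\sigma$, and $a$ is bounded below. We can thus fix a small neighborhood $N$ of $h_*(\sigma_c)$ and $\delta_0\le1$ such that, for $x\le\delta_0$ and $\sigma$ just below $\sigma_c$,

$$\tilde p\le1-c\quad(h\notin N),\qquad\tilde p\le x^\epsilon\psi(h)\,e^{-Q_cx^{1/3}/2}\quad(h\in N). \tag{25}$$

Write $x=(\epsilon y)^3$. For $h\in N$ and $y$ in a compact subset of $(0,\infty)$, formula (24) gives

$$\log\tilde p=3\epsilon\log\epsilon+\log\psi(h)+\epsilon\big(3\log y-Q(h,\sigma)\,y+o(1)\big). \tag{26}$$

At the test point $h=h_*$, $y=3/Q_c$, this equals $3\epsilon\log\epsilon+O(\epsilon)$, which tends to zero. A maximizer does at least as well, so the first bound in (25) forces $h_M\in N$. The second bound then forces

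$$\epsilon^{-1}\log\psi(h_M)+3\log y_M-\tfrac12Q_c\,y_M\ge-C .$$

Hence $y_M$ stays in a compact subset of $(0,\infty)$, and $\psi(h_M)\to1$. This gives $h_M\to h_*(\sigma_c)$.

Comparing with the test point in (26), we now find that $3\log y_M-Q_cy_M$ tends to its maximal value. Thus $y_M\to3/Q_c$, that is, $x_M\sim(3\epsilon/Q_c)^3$. Finally, $\epsilon\sim\lambda'(\sigma_c^-)(\sigma_c-\sigma)/\gamma$, with $0<\lambda'(\sigma_c^-)<\infty$ by Theorem 1. This gives (5) and proves Theorem 3. ∎

## 6 Application to exit and escape, and concluding remarks

### 6.1 Size of the critical noise

Enlarging the domain cannot increase $\lambda$. The critical noise for exit from the basin is therefore at most the critical noise for escape from any box that contains this domain.

Let $y_*$ solve $\Lambda(y_*)=\alpha-\gamma$. By (11),

$$\frac{\alpha\gamma^2}{4y_*}\le\sigma_c\le\frac{g(0)}{y_*}.$$

The log-concavity argument of Section 3.3 also shows that $\Lambda$ is convex. Hadamard's formula, applied to the eigenfunction $-y$, gives $\Lambda'(0)=-2\alpha^{3/2}/\sqrt\pi$. Hence $y_*\ge\sqrt\pi\,\gamma/(2\alpha^{3/2})$. For exit from the basin, (2) then yields

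$$\sigma_c\le\frac2{\sqrt\pi}\,\alpha^{5/2}(\alpha+\gamma+\omega).$$

For the values $\alpha=1$, $\gamma=0.6$ used in [8], this gives $\sigma_c<2.2$. For the shallower field $\alpha=0.5$, $\gamma=0.3$, it gives $\sigma_c<0.2$.

### 6.2 Summary and remaining questions

The shift and the escape described in [8] are linked by the exponent $\nu=(\alpha-\lambda)/\gamma$. As the noise increases, the density passes through three regimes:

1. For $\lambda<\alpha-\gamma$, it vanishes at the attractor and its maximum is shifted to $x>0$.
2. For $\alpha-\gamma<\lambda<\alpha-2\gamma/3$, it blows up on the half-line $x=0$, $h<0$, while its profile along the threshold still has a shifted peak.
3. For $\lambda>\alpha-2\gamma/3$, that profile blows up at the attractor itself.

These results are compatible with the growth of the shift at small noise reported in [8], and they show that this growth cannot continue for all $\sigma$.

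Theorem 3 concerns the highest peak in the strip $x\le\delta_0$. We have not excluded a higher peak outside the strip, in which case the global maximum would jump to $x=0$ at $\sigma_c$. Whether $p$ always has a single peak below $\sigma_c$ remains open. Our proofs also rely on the convexity of (1), and they do not cover the three-variable facilitation–depression model.
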